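\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\bf E}}
\newcommand{\Cov}{\mathop{\rm Cov}}

\begin{document}

\begin{center}
{\bf A Concavity Proof of the Naimark--Ostrovsky Bounds\\ for the Exact Constants in the Rosenthal Inequalities.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} Naimark and Ostrovsky found the best two-sided comparisons of the exact Rosenthal constants with $p/(e\log p)$ for $p\ge4$, and with a refinement of this function for $p\ge15$. We prove their theorem without the saddle-point method and without a computer search. We also show that the maximum points are unique, and we correct five of the printed decimal values.

\section{Introduction. Statement of problem.}

Let $C(p)$ be the least constant for which
$$
\Big\|\sum\xi_i\Big\|_p\le C(p)\max\Big(\Big\|\sum\xi_i\Big\|_2,\ \Big(\sum\|\xi_i\|_p^p\Big)^{1/p}\Big)
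$$
holds for all finite families of independent centered variables $\xi_i\in L_p$. Let $S(p)$ be the least constant for symmetric variables. The inequality is due to Rosenthal [3], and the order of growth $p/\log p$ to Johnson, Schechtman and Zinn [4].

Let $\theta,\tau_1,\tau_2$ be independent Poisson variables with means $1,\frac12,\frac12$, and put $G(p)=\|\theta-1\|_p$. It is known (see [5], [6], [7] for the first formula and [8] for the second) that
$$
S(p)=\|\tau_1-\tau_2\|_p\quad(p\ge4),\qquad C(p)=G(p)\quad(p=4,6,8,\ldots).\eqno(1)
$$

Starting from (1), Naimark and Ostrovsky [1, Theorem 1] found the infima and suprema of the ratios of $G$ and $S$ to two elementary functions. Their argument, repeated in [2], is the only earlier proof we know. For large $p$ it estimates Laplace integrals piece by piece. The remaining values, $4\le p\le700$ for $G$ and $4\le p\le10^6$ for $S$, are left to global optimization by computer.

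{\bf We also start from (1). The Laplace estimates are replaced by one tangent-line inequality and Jensen's inequality. The optimization is replaced by concavity, so that each maximum is located by the sign of a derivative at two points.} The centered and symmetric cases are treated together. Numerical work is confined to evaluating explicit expressions at listed points.

Several ingredients have earlier sources. The upper bound in (4) below is the generating function bound of Ostrovsky and Sirota [11] and Ahle [12], and the lower bound uses the standard exponential change of measure. For Bell numbers of integer order, sharper bounds are proved in [13] by the saddle-point method and a computer check. Inequality (9) refines a case of the Brascamp--Lieb inequality [14]. Concavity of normalized logarithmic moments and its link with the variance of the logarithm appear in Bobkov and Madiman [15]; for Bell numbers see [16].

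\section{Main results.}

For $p\ge4$ write
$$
\ell=\log p,\quad \Delta=\frac{\log\ell}{\ell},\quad Q=1+\Delta+\Delta^2,\quad g(p)=\frac{p}{e\ell},\quad h(p)=g(p)\,Q .
$$
The sign $\approx$ means equality up to half a unit of the last digit shown. The constants are numbered as in [1].

\medskip
{\bf Theorem 1.} {\it On the indicated range, each of the following ratios exceeds $1$ and tends to $1$ as $p\to\infty$, so its infimum is $1$. Its supremum is attained at exactly one point.}

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
ratio & range & supremum & attained at\\
\hline\hline
$G/g$ & $p\ge4$ & $C_3\approx1.77638$ & $C_4\approx33.4610$\\
$C/g$ & $p=4,6,8,\ldots$ & $C_5\approx1.77637$ & $C_6=34$\\
$G/h$ & $p\ge15$ & $C_7\approx1.2054$ & $C_8\approx71.432$\\
$S/g$ & $p\ge4$ & $C_9\approx1.53572$ & $C_{10}\approx22.306$\\
$S/h$ & $p\ge15$ & $C_{11}\approx1.03724$ & $C_{12}\approx138.132$\\
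$C/h$ & $p=16,18,20,\ldots$ & $\approx1.2054$ & $72$\\
\hline
\end{tabular}
\end{center}

These are all six assertions of [1, Theorem 1], with five decimal values corrected. For $C_8$, $C_{10}$, $C_{11}$, $C_{12}$ and the last supremum, [1] prints $71.430$, $22.311$, $1.03734$, $138.149$ and $1.2053$.

From now on
$$
X=|\theta-1|,\ \lambda=1\ \ \mbox{(centered case)},\qquad
X=|\tau_1-\tau_2|,\ \lambda=\tfrac12\ \ \mbox{(symmetric case)}.
$$
Define $w=w(p)>0$ by $\lambda we^w=p$, and put $M=p/w=\lambda e^w$. The first step of the proof also gives the asymptotic results of [1].

\medskip
{\bf Theorem 2.} {\it As $p\to\infty$,}
$$
\|X\|_p=Me^{M/p-1}\,\big(1+O(\ell/p)\big),\eqno(2)
$$
$$
\frac{\|X\|_p}{g(p)}=1+\Delta+\frac{1+\log\lambda}{\ell}+\Delta^2+\big(1+2\log\lambda+o(1)\big)\frac{\Delta}{\ell}.\eqno(3)
$$

These are Theorems 3 and 2 of [1], except that the term $(1-2\log2)\Delta/\ell$ is missing from formula (7b) there.

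\section{Auxiliary results.}

Put
$$
\Lambda(p)=\log\E X^p,\quad D_g=\Lambda-p\log g,\quad D_h=\Lambda-p\log h,\quad A(p)=p\log M-p+M.
$$
The ratios in Theorem 1 are $e^{D_g/p}$ and $e^{D_h/p}$. Differentiation gives
$$
M'=1/(1+w),\qquad A'=\log M,\qquad A''=1/(p+M).
$$
In both cases, $v,N,A_*$ denote the functions $w,M,A$ formed with $\lambda=\frac12$. Thus $w\le v$ and $\ell=v+\log(v/2)$.

\medskip
{\bf 1. Two-sided bound for the moments.} {\it For $p>1$,}
$$
\lambda e^{A(p-1)}\le\sum_{n\ge1}\frac{n^p\lambda^n}{n!}\le e^{A(p)}.\eqno(4)
$$

The inequality $n/M\le e^{n/M-1}$ gives $n^p\le M^pe^{wn-p}$, and summation yields the upper bound. Next let $\nu$ be Poisson with mean $M$. By Jensen's inequality, $\E\log(\nu+1)\ge-\log\E(\nu+1)^{-1}\ge\log M$, and
$$
\sum_{n\ge1}\frac{n^{p+1}\lambda^n}{n!}=\lambda e^M\,\E\big[(\nu+1)^pe^{-w\nu}\big]\ge\lambda e^{M+p\log M-wM}=\lambda e^{A(p)}
$$
for all $p>0$. This is the lower bound.

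For $n\ge1$ we have ${\bf P}(X=n)=a(n)$, apart from an extra mass $1/e$ at $n=1$ in the centered case. In the centered and symmetric cases, respectively,
$$
a(x)=\frac1{e\,\Gamma(x+2)},\qquad a(x)=\frac{2^{1-x}F(x+1)}{e\,\Gamma(x+1)},\qquad
F(z)=\sum_{j\ge0}\frac{4^{-j}}{j!\,z(z+1)\cdots(z+j-1)}.
$$
Since $1\le F(z)\le F(1)<1.27$ for $z\ge1$,
$$
\frac{\max\big(2^{-n},\lambda^n/(2n)\big)}{e\,n!}\le{\bf P}(X=n)\le\frac{\lambda^n}{n!}.
$$
Hence, for $p\ge4$,
$$
\max\big(A_*(p-1),\ A(p-2)+\log\lambda\big)-\log(2e)\le\Lambda(p)\le A(p).\eqno(5)
$$

\medskip
{\bf 2. Large values of $p$.} {\it For $p\ge550$,}
$$
1<G/h<1.191,\quad 1<S/h<1.0371,\quad 1<G/g<1.65,\quad 1<S/g<1.43.\eqno(6)
$$

Put $f=A/p-\log h=\log(\ell/w)+1/w-\log Q$ and $k=\ell-w$. Since $\ell/v=1+v^{-1}\log(v/2)\le1+1/(2e)$, we have
$$
k\ge\log(v/2)\ge\log\ell-\log2-1/(2e)>\log\ell-0.88>0.
$$
Using $dw/d\ell=w/(1+w)$, $w<\ell$ and $(1+2\Delta)/Q\le1+\Delta$, we get
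$$
-\ell^2\frac{df}{d\ell}=k+\frac{k^2}{w}-\frac{1+2\Delta}{Q}(\log\ell-1)
\ge0.12-0.76\,\frac{\log\ell-1}{\ell}\ge0.12-\frac{0.76}{e^2}>0.
$$
So $f$ decreases. At $p=550$ the value of $e^f$ is $\approx1.1902$ for $\lambda=1$ and $\approx1.03708$ for $\lambda=\frac12$. Together with (5) and $Q<1.378$, this gives the upper bounds.

Since $v>5$, we have $ve^{-1/v}\le v-1+1/(2v)<\ell-\log\ell$. Therefore
$$
A_*/p-\log h>-\log\big((1-\Delta)Q\big)=-\log(1-\Delta^3)>\Delta^3>6/\ell^3.
$$
Also $A_*(p)-A_*(p-1)\le\log N<\ell-\log2$. Now (5) gives $D_h>6p/\ell^3-\ell-1>0$, which proves the lower bounds.

\medskip
{\bf 3. Small values of $p$.} {\it For $4\le p\le14$,}
$$
1<G/g<1.74,\qquad 1<S/g<1.534.\eqno(7)
$$

The generating functions $\exp(e^t-1-t)$ and $\exp(\cosh t-1)$ give the even moments:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$ & 4 & 6 & 8 & 10 & 12 & 14\\
\hline\hline
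$G^n(n)$ & 4 & 41 & 715 & 17722 & 580317 & 24011157\\
$S^n(n)$ & 4 & 31 & 379 & 6556 & 150349 & 4373461\\
\hline
$G/g\approx$ & 1.332 & 1.507 & 1.607 & 1.665 & 1.701 & 1.725\\
$S/g\approx$ & 1.332 & 1.439 & 1.484 & 1.507 & 1.520 & 1.527\\
\hline
\end{tabular}
\end{center}
The function $\Lambda$ is convex, and $(p\log g)''=(1-\ell^{-1}+\ell^{-2})/p\le1/p$. So on $[n,n+2]$ the function $D_g$ exceeds its chord by at most $1/(2n)$. The ratio is therefore at most $e^{1/(2n^2)}$ times its larger endpoint value, which gives the upper bounds. The lower bounds hold because $\|X\|_p$ increases and $g(p)<1.17\,g(n)$ on $[n,n+2]$.

\medskip
{\bf 4. A variance inequality.} The derivative $\Lambda''(p)$ is the variance of $\log n$ under weights proportional to $n^p\,{\bf P}(X=n)$. We first bound its continuous analogue.

{\it Let $Y>0$ have density proportional to $x^pa(x)$, and let $\sigma^2$ be the variance of $\log Y$. Then}
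$$
\sigma^{-2}\ge p+N-\eta,\qquad
\eta=\begin{cases}0.75,&p\ge14,\ \mbox{both cases},\\ 0.54,&p\ge38,\ \mbox{symmetric case},\\ -0.5,&p\ge38,\ \mbox{centered case}.\end{cases}\eqno(8)
$$

Let $U=-\log a$. Put $b=1.5$ in the centered case and $b=0.56$ in the symmetric case. We claim that for $x>0$
$$
U''(x)\ge\max\Big(0,\ \frac1x-\frac b{x^2}\Big),\qquad \log x\le U'(x)\le\log\frac x\lambda+\frac bx .
$$
Recall that $\psi=\Gamma'/\Gamma$ satisfies $\psi'(z)>1/z+1/(2z^2)$. This gives the first inequality in the centered case. In the symmetric case, termwise differentiation gives, for $z\ge1$,
$$
(\log F)''\le F''\le z^{-3}\sum_j\frac{j(j+1)}{4^j\,j!^2}<0.6z^{-3}.
$$
So $U''>0$, and with $t=1/(x+1)$ we get $x^2U''\ge x-\frac12+\frac12t^2-0.6t(1-t)^2\ge x-0.56$. It follows that $U'-\log(x/\lambda)-b/x$ increases, and its limit at infinity is $0$. Finally, $U'\ge\psi(x+1)>\log x$. The claim is proved.

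Put $V=U-p\log x$, $q=p-b$ and $m=1/\E Y^{-1}$. Integration by parts gives $\E V'(Y)=0$ and $\Cov(V'(Y),\varphi(Y))=\E\varphi'(Y)$ for $\varphi=x$ and $\varphi=\log x$. Take $\varphi=x+(m^2/q)\log x$, for which this covariance equals $(q+m)/q$.

For $x>y>0$ put $d=\log(x/y)$, $r=\sqrt{xy}$ and $s=(x-y)/r=2\sinh(d/2)\ge d+d^3/24$. Since $V''\ge q/x^2+1/x$, the Cauchy--Schwarz inequality gives
\begin{align*}
\big(V'(x)-V'(y)\big)\big(\varphi(x)-\varphi(y)\big)&\ge\Big(\frac{qs}r+d\Big)\Big(rs+\frac{m^2d}q\Big)\ge\frac{(qs+md)^2}q\\
&\ge\frac{q+m}q\Big((q+m)d^2+\frac{qd^4}{12}\Big).
\end{align*}
Average this over two independent copies of $Y$. The left side gives twice the covariance, while $\E d^2=2\sigma^2$ and $\E d^4\ge8\sigma^4$. Thus
$$
(q+m)\sigma^2+q\sigma^4/3\le1.\eqno(9)
$$

It remains to bound $m$ from below. Since $U'$ increases, $1=\Cov(V'(Y),Y)\ge p(\E Y/m-1)$, so $\E Y\le m(1+1/p)$. The identity $p/m=\E U'(Y)$ and Jensen's inequality now give $q/m\le\log(m/\lambda)+1/p$. Since $\log(m/\lambda)\le w-(M-m)/M$, we obtain, when $m<M$,
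$$
(M-m)(w+m/M)\le b+1/w .
$$
For $p\ge14$ we have $w>1.96$ and $M>5.7$. So $M-m<1.1$, hence $m/M>0.8$, and hence $M-m\le(b+1/w)/(w+0.8)$. Now (9) yields
$$
\sigma^{-2}\ge p+M-\kappa,\qquad \kappa(p)=b+\frac{b+1/w}{w+0.8}-\frac{1-b/p}{3(1+1/w)}.
$$
Indeed, this is trivial if $\sigma^{-2}\ge p+M$, and otherwise $q\sigma^2>q/(p+M)$.

The function $\kappa$ decreases. In the symmetric case $M=N$, $\kappa(14)<0.64$ and $\kappa(38)<0.54$. In the centered case $\kappa(14)<2.1$ and $\kappa(38)<1.82$, while the increasing function $M-N$ exceeds $1.39$ at $p=14$ and $2.32$ at $p=38$. This proves (8).

\medskip
{\bf 5. From the integral to the sum.} {\it For $p\le550$,}
$$
\frac1{\Lambda''(p)}>\begin{cases}p+N-1,&p\ge14,\ \mbox{both cases},\\ p+N-0.55,&p\ge38,\ \mbox{symmetric case},\\ p+N,&p\ge38,\ \mbox{centered case}.\end{cases}\eqno(10)
$$

We use the Abel--Plana formula [17, Ch.~8, \S3]. If $H$ is continuous for ${\rm Re}\,z\ge0$ and holomorphic for ${\rm Re}\,z>0$, with $H(0)=0$ and $H(x+iy)=O(e^{-x+2|y|})$, then
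$$
\sum_{n\ge1}H(n)-\int_0^\infty H(x)\,dx=i\int_0^\infty\frac{H(iy)-H(-iy)}{e^{2\pi y}-1}\,dy .
$$
Apply it to $H_j(z)=z^pa(z)(\log z-c)^j$, where $j=0,2$ and $c=\E\log Y$. The growth condition follows from the classical bound $|\Gamma(x+iy)|^2\ge\Gamma^2(x)/\cosh\pi y$ for $x\ge\frac12$.

By item 4, $0<\log m\le c\le\E U'(Y)=p/m$. Hence $m<0.6p$ and $0<c\le\log\E Y<\log p$. Since $\log^2t+\pi^2/4\le t$ for $t\ge14$, the factor $|\log(\pm iy)-c|^j$ is at most $y+p$ for $y\ge1$ and at most $p/y$ for $y\le1$. Next, $|a(\pm iy)|\le|\Gamma(1+iy)|^{-1}=\sqrt{\sinh(\pi y)/(\pi y)}$, so
$$
\frac{|a(\pm iy)|}{e^{2\pi y}-1}\le\frac{e^{-3\pi y/2}}{\sqrt{2\pi y(1-e^{-2\pi y})}}\le0.4\max(1,1/y)\,e^{-4.71y}.
$$
Put $Z=\Gamma(p+2)/4.71^{p+1}$, and note that $Z>7p$ for $p\ge14$. The range $y\ge1$, the range $y\le1$ and the extra mass contribute at most $0.97Z$, $1$ and $p/e$, respectively. Thus
$$
\Big|\E\big[X^p(\log X-c)^j\big]-\int_0^\infty H_j(x)\,dx\Big|\le1.1Z=:\varepsilon\,\E X^p .
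$$
A variance is at most the second moment about $c$, so $\Lambda''\le(1+\varepsilon)\sigma^2+\varepsilon$. Let $R=p+N-\eta$. Then $R<1.41p$, and (8) gives
$$
1/\Lambda''\ge R-\varepsilon R(R+1)\ge R-2.1p^2\varepsilon .
$$

By (5), $p^2\varepsilon\le6\,\Gamma(p+4)\,4.71^{-p-1}e^{-A_*(p-1)}$. This bound is log-convex for $p\ge14$, because $\psi'(p+4)>1/(p+4)$ and $N(p-1)>5$. It is less than $0.09$ at $p=14$, and less than $0.001$ at $p=38$ and $p=550$. So $p^2\varepsilon<0.09$ on $[14,550]$ and $p^2\varepsilon<0.001$ on $[38,550]$, and (10) follows.

\medskip
{\bf 6. Concavity.} {\it In both cases $D_g''<0$ on $[14,550]$. We have $D_h''<0$ on $[38,550]$ in the centered case, and on $[86,550]$ in the symmetric case. In the symmetric case there is also a constant $\gamma>0$ such that}
$$
D_h''(p)\le\gamma\,(86-p)/p^2,\qquad38\le p\le139.\eqno(11)
$$

We have $(p\log g)''=1/(p+p/\omega)$, where $\omega=\ell+1/(\ell-1)$. On $[14,550]$ we have $2.44<v<5.33$. Hence $\ell-1<v$ and $\omega-v>\log(v/2)+1/v>0.6$. Therefore $N-p/\omega>0.3e^v/(v+0.6)>1$, and (10) gives $D_g''<0$.

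For $h$, differentiation gives
$$
1-p\,(p\log h)''=\frac1\ell-\frac1{\ell^2}+\frac{1+2\Delta}Q\cdot\frac{(\ell-2)(\log\ell-1)+1}{\ell^3}-\frac{1-2\Delta-2\Delta^2}{Q^2}\Big(\frac{d\Delta}{d\ell}\Big)^2 .
$$
For $p\ge38$ we have $\Delta<0.36$, so the last term may be dropped in an upper bound. Using $(1+2\Delta)/Q\le2/\sqrt3$ and $\log\ell\le\log4.5-1+\ell/4.5$, we obtain
$$
(p\log h)''\ge\frac1{p+p/\Omega},\qquad\Omega=\frac{\ell^3}P-1,\quad P=1.257\ell^2-2.086\ell+2.3 .
$$
The function $\Omega$ is concave in $\ell\in[2,8]$, since its second derivative is $2\ell P^{-3}(1.460296\ell^2-14.3934\ell+15.87)$. The function $v$ is convex in $\ell$. So the inequalities
$$
\Omega>\frac v{1-0.0064v}\quad(38\le p\le139),\qquad\Omega>v+0.075\quad(139\le p\le550)
$$
need only be checked at the endpoints, where they hold:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$p$ & 38 & 139 & 550\\
\hline\hline
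$v\approx$ & 3.1753 & 4.1940 & 5.3298\\
$\Omega\approx$ & 3.2428 & 4.3132 & 5.4114\\
\hline
\end{tabular}
\end{center}
They give $N-p/\Omega>0.0064p$ on $[38,139]$ and $N-p/\Omega>0.0375e^v/(v+0.075)>0.58$ on $[139,550]$. Since $0.0064\cdot86>0.55$, the concavity statements follow from (10).

In the symmetric case the same bounds give, on $[38,139]$,
$$
D_h''\le\frac{0.0064\,p^2}{(p+N-0.55)(p+N-0.0064p)}\cdot\frac{86-p}{p^2}.
$$
The first factor increases, because $N/p$ and $(N-0.55)/p$ decrease; for the latter, note that $N-pN'=N/(1+v)>2$. Its value at $p=86$ serves as $\gamma$ in (11).

\section{Proof of the main results.}

{\bf Proof of Theorem 1.} By (1), it suffices to study $\|X\|_p$. By (5), $\Lambda=A+O(\log p)$. Also $e^{A/p}/g=(\ell/w)e^{1/w}\to1$ and $Q\to1$. So all the ratios tend to $1$.

{\it The maximum points.} For $D=D_g$ or $D=D_h$, the derivative of the ratio $e^{D/p}$ has the sign of $T=D'-D/p$. Explicitly,
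$$
T_g=\frac{\E(X^p\log X)}{\E X^p}-\frac{\Lambda}p-1+\frac1\ell,\qquad T_h=T_g+\frac{(1+2\Delta)(\log\ell-1)}{Q\,\ell^2}.
$$
Since $(pT)'=pD''$, the function $pT$ strictly decreases on each interval of concavity in item 6. We evaluate $T$ at two points $p_1<p_2$ of this interval. (For $p\le139$, the terms with $n>60$ contribute less than $10^{-15}$ of either series.)
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
ratio & $p_1$ & $T(p_1)\approx$ & $p_2$ & $T(p_2)\approx$ & ratio at $p_1$ $\approx$\\
\hline\hline
$G/g$ & 33.46095 & $1\cdot10^{-8}$ & 33.46105 & $-2\cdot10^{-7}$ & 1.7763799\\
$G/h$ & 71.4315 & $3\cdot10^{-7}$ & 71.4325 & $-1\cdot10^{-8}$ & 1.2053968\\
$S/g$ & 22.3055 & $1\cdot10^{-6}$ & 22.3065 & $-4\cdot10^{-7}$ & 1.5357151\\
$S/h$ & 138.1315 & $2\cdot10^{-8}$ & 138.1325 & $-7\cdot10^{-9}$ & 1.0372423\\
\hline
\end{tabular}
\end{center}
Thus, on its interval of concavity, each ratio strictly increases up to a point of $(p_1,p_2)$ and then strictly decreases. Call these points $C_4,C_8,C_{10},C_{12}$. Since $pT$ is monotone, the ratio varies by less than $10^{-9}$ on $[p_1,p_2]$. This gives the values stated in the theorem.

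{\it The maxima are global.} For $G/g$ and $S/g$ this follows from (6) and (7). For $G/h$ and $S/h$, the range $p\ge550$ is covered by (6). On $[15,38]$ we have $Q\ge Q(38)\approx1.48101$, so there
$$
G/h\le C_3/Q<1.2,\qquad S/h\le C_9/Q<1.037.
$$
Only $S/h$ on $[38,86]$ remains. Put $p_*=C_{12}$. Since $T_h(p_*)=0$, Taylor's formula and (11) give, for $38\le p<p_*$,
$$
D_h(p)-\frac p{p_*}D_h(p_*)=\int_p^{p_*}(t-p)D_h''(t)\,dt\le\gamma J(p),
$$
where
$$
J(p)=\int_p^{p_*}\frac{(t-p)(86-t)}{t^2}\,dt=(86+p)\log\frac{p_*}p-(p_*-p)\Big(1+\frac{86}{p_*}\Big).
$$
The function $J$ is convex on $[38,86]$, with $J(38)<-2$ and $J(86)<0$. Hence $S/h<C_{11}$ on this interval.

{\it Even $p$.} By the monotonicity and the bounds just proved, only the two even neighbors of $C_4$ and of $C_8$ have to be compared. The values of $G/g$ at $32$ and $34$ are $\approx1.77628$ and $\approx1.77637$. The values of $G/h$ at $70$ and $72$ are $\approx1.205391$ and $\approx1.205396$.

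{\it The ratios exceed $1$.} On any subinterval of $[14,550]$, the ratios $G/g$ and $S/g$ take their minimum at an endpoint. With (6) and (7), this shows that they exceed $1$ for all $p\ge4$.

The ratios $G/h$ and $S/h$ decrease from their maximum points to $550$. By (6), it is therefore enough to consider $[15,C_8]$ and $[15,C_{12}]$, respectively. Note that $Q\le1+e^{-1}+e^{-2}<1.504$.

The ratio $G/g$ exceeds $1.72$ at $14$ and at $C_8$, so $G/g>Q$ between these points. The ratio $S/g$ exceeds $1.4815$ at $14$ and at $C_{12}$, so $S/g>Q(38)\ge Q$ on $[38,C_{12}]$. Finally, comparing the concave function $D_g$ with its chord on $[C_{10},C_{12}]$ gives $S(38)/g(38)>1.508$. Hence $S/g>1.508>Q$ on $[14,38]$. The theorem is proved.

\medskip
{\bf Proof of Theorem 2.} Formula (2) is the relation $\Lambda=A+O(\log p)$, which follows from (5). Put $u=\Delta+\ell^{-1}\log\lambda$. Iterating $w=\ell-\log(\lambda w)$ gives $w/\ell=1-u+(1+o(1))\Delta/\ell$. Hence
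$$
\ell/w=1+u+u^2-(1+o(1))\Delta/\ell,\qquad e^{1/w}=1+1/\ell+(1+o(1))\Delta/\ell .
$$
The product of these expressions is $e^{A/p}/g$, and (3) follows.

\section{Concluding remarks.}

The equality $C(p)=G(p)$ was proved for all real $p\ge5$ by Pinelis [9], and for $4<p<5$ in the preprint [10]. With these results, the first and third rows of Theorem 1 apply to $C(p)$ itself. They were not used above.

The numerical values were obtained in ordinary rounded decimal arithmetic, not by machine interval arithmetic. For Section 4, the series were summed at the four points printed in [1], and the values at neighboring points were derived by Taylor expansion. We record these sums for checking. The last three values of $T$ show that the corresponding printed points are slightly off the maxima.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
ratio & $p$ & $\Lambda/p$ & $\Lambda'$ & $\Lambda''$ & $T$\\
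\hline\hline
$G/g$ & 33.461 & 1.829233636 & 2.544364168 & 0.022134 & $-7.1\cdot10^{-8}$\\
$G/h$ & 71.430 & 2.379617739 & 3.116770316 & 0.0107589 & $7.6\cdot10^{-7}$\\
$S/g$ & 22.311 & 1.401036521 & 2.078974929 & 0.033197 & $-8.68\cdot10^{-6}$\\
$S/h$ & 138.149 & 2.726439420 & 3.495279152 & 0.00584845 & $-4.8\cdot10^{-7}$\\
\hline
\end{tabular}
\end{center}

\bigskip
{\bf References.}

\begin{enumerate}
\item Naimark B., Ostrovsky E. Exact constants in the Rosenthal moment inequalities for sums of independent centered random variables. arXiv:math/0411614, 2004.
\item Ostrovsky E., Sirota L. Schl\"omilch and Bell series for Bessel's functions, with probabilistic applications. arXiv:0804.0089, 2008.
\item Rosenthal H.P. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. Israel J. Math., 1970, V.~8, p.~273--303.
\item Johnson W.B., Schechtman G., Zinn J. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. Ann. Probab., 1985, V.~13, p.~234--253.
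\item Utev S.A. Extremal problems in moment inequalities (in Russian). In: Limit Theorems of Probability Theory. Nauka, Novosibirsk, 1985, p.~56--75.
\item Figiel T., Hitczenko P., Johnson W.B., Schechtman G., Zinn J. Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities. Trans. Amer. Math. Soc., 1997, V.~349, p.~997--1027.
\item Ibragimov R., Sharakhmetov Sh. On an exact constant for the Rosenthal inequality. Theory Probab. Appl., 1998, V.~42, p.~294--302.
\item Ibragimov R., Sharakhmetov Sh. The exact constant in the Rosenthal inequality for random variables with mean zero. Theory Probab. Appl., 2002, V.~46, p.~127--132.
\item Pinelis I. Exact Rosenthal-type bounds. Ann. Probab., 2015, V.~43, p.~2511--2544.
\item Chen X., Hu H., Hu Y., Li J., Wang W., Yang L. The completion of the exact Rosenthal bound and the transition at the fourth moment. arXiv:2612.42521.
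\item Ostrovsky E., Sirota L. Non-asymptotic estimation for Bell function, with probabilistic applications. arXiv:1712.08804, 2017.
\item Ahle T.D. Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. arXiv:2103.17027, 2021.
\item Grunwald J., Serafin G. Explicit bounds for Bell numbers and their ratios. arXiv:2408.14182, 2024.
\item Brascamp H.J., Lieb E.H. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal., 1976, V.~22, p.~366--389.
\item Bobkov S., Madiman M. Concentration of the information in data with log-concave distributions. Ann. Probab., 2011, V.~39, p.~1528--1543.
\item Asai N., Kubo I., Kuo H.-H. Bell numbers, log-concavity, and log-convexity. arXiv:math/0104137.
\item Olver F.W.J. Asymptotics and Special Functions. Academic Press, New York, 1974.
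\end{enumerate}

\end{document}
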